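\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\rr}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\BB}{\mathbb B}
\newcommand{\FF}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{Talagrand's inequality and its limits for stochastic reaction-diffusion equations with L\'evy noise and cubic reaction term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Talagrand's inequality $W_2H$, in the $L^1$-metric on path space, for the cubic reaction-diffusion equation on $(0,1)$ with additive L\'evy noise. The jumps are assumed bounded in $L^4$, and bounded and square integrable in the Besov space $B^0_{2,1}$. The noise may be a single Poisson process. In the globally dissipative case the constant on $[0,T]$ is $O(T^3)$ for $T\ge1$. For compound Poisson noise in this class with a discrete jump law, the order $T^3$ is optimal and the inequality fails in every $L^p$-metric with $p>1$. For Poisson noise with one jump profile in $L^4$, the Besov condition is necessary and sufficient. Examples show that unbounded jumps or a Lipschitz reaction term can destroy the inequality, and that multiplicative jumps can force the constant to be at least exponential in $T$.

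\medskip\noindent
\textbf{Keywords} Stochastic reaction-diffusion equation; Poisson random measure; Talagrand inequality; Poincar\'e inequality

\noindent
\textbf{MR Subject Classification} 60E15, 60H15
\end{abstract}

\section{Introduction}

For probability measures $\mu,\nu$ on a Polish space $(E,d)$ and $p\ge1$, write
$$
W_{p,d}(\nu,\mu)=\inf\big(\ee\, d(\xi,\xi')^p\big)^{1/p},
\qquad
\mathbf H(\nu|\mu)=\int_E\log\frac{d\nu}{d\mu}\,d\nu .
$$
The infimum runs over random pairs with $\xi\sim\mu$ and $\xi'\sim\nu$, and the entropy is infinite unless $\nu\ll\mu$. The measure $\mu$ satisfies $W_pH(C)$ when
\begin{equation}\label{WpH}
W_{p,d}(\nu,\mu)^2\le 2C\,\mathbf H(\nu|\mu)\qquad\text{for all }\nu .
\end{equation}
The inequality $\alpha$-$W_1H$ asks instead that $\alpha(W_{1,d}(\nu,\mu))\le\mathbf H(\nu|\mu)$, for a given convex function $\alpha$. The case $p=2$ of \eqref{WpH} goes back to Talagrand \cite{Tal}. Its strength is explained by the following characterization.

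\begin{theorem}[Gozlan \cite{Goz}]\label{Gozlan}
The measure $\mu$ satisfies $W_2H(C)$ if and only if, for every $n\ge1$, every function $\Phi$ on $E^n$ that is $1$-Lipschitz for the metric $(\sum_i d(y_i,y_i')^2)^{1/2}$ is integrable and obeys
$$
\mu^{\otimes n}\big(\Phi>\mu^{\otimes n}(\Phi)+r\big)\le e^{-r^2/(2C)},\qquad r>0 .
$$
\end{theorem}

For Gaussian noise, $W_2H$ is well understood. See \cite{DGW} for diffusions, \cite{WZ,SZ} for path laws of stochastic partial differential equations (SPDEs), and \cite{SZ2} for invariant measures. In the dissipative settings of \cite{DGW,WZ}, the constant is independent of the horizon $T$ in the $L^2$-metric, hence $O(T)$ in the $L^1$-metric.

For noise with jumps, Wu \cite{Wu}, Ma \cite{Ma} and Majka \cite{Majka} obtained $\alpha$-$W_1H$ inequalities in finite dimensions. Ma and Wang \cite{MW} did so for globally dissipative reaction-diffusion equations with a Lipschitz or cubic reaction term. Their path-space inequality uses the $L^1$-metric and a deviation function $T\gamma^*(cr/T)$, where $\gamma^*$ is quadratic near zero and grows at most like $r\log r$. It has the same form for both kinds of reaction term. The Talagrand-type inequalities known for point processes are of a different nature. They compare processes whose numbers of points have the same law \cite{GHP}, or replace $W_2$ by a non-local dynamical distance \cite{DHS,EHS}. To our knowledge, $W_2H$ for a norm on paths has not been established for an equation driven by a Poisson process.

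This paper determines how far the path-space inequality of \cite{MW} can be pushed towards $W_2H$. For the cubic equation with bounded and slightly regular additive jumps, we prove that $W_2H$ holds in the $L^1$-metric. No density or non-degeneracy of the L\'evy measure is needed, and the path law may have an atom. Under global dissipativity the constant is $O(T^3)$ for $T\ge1$. We then prove the following lower bounds.
\begin{itemize}
\item For compound Poisson noise with a discrete jump law, under a moment condition, the constant is at least $cT^3$, however strong the dissipation is. In contrast, \cite{MW} gives variance $O(T)$ for every $1$-Lipschitz functional.
\item For the same noise, $W_2H$ fails in the $L^p$-metric for every $p>1$.
\item For Poisson noise with a single jump profile $g\in L^4$, $W_2H$ holds in the $L^1$-metric exactly when $\int_0^\infty\|\Delta e^{t\Delta}g\|_{L^2}\,dt<\infty$.
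\item Under the hypotheses of \cite{MW} alone, the constant can be infinite because the jumps are unbounded or the reaction term is Lipschitz. With bounded smooth multiplicative jumps it can exceed $ce^T$.
\end{itemize}

The upper bound has two ingredients. The first is a Poincar\'e inequality, obtained by sliding jump times. Differentiation with respect to jump times is due to Carlen and Pardoux \cite{CP}; see also \cite{Pri}. Here the cost of sliding is controlled by a Hardy inequality that comes from the cubic term. The second ingredient is a passage from the Poincar\'e inequality to $W_2H$. Cattiaux and Guillin \cite{CG} showed that Gaussian integrability does not suffice for this in general. We show that on path space it does suffice, provided it holds for the future uniformly in the past. The proof applies Gundy's martingale decomposition \cite{Gun} to the density. The uniformity holds because the solution comes down from infinity, an effect used for Gaussian concentration of diffusions in \cite{CCR}.

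Section 2 sets up the equation and proves the upper bound. Section 3 contains the lower bounds and the examples.

\section{The $W_2H$ inequality for SPDE with additive L\'evy noise and cubic reaction term}

\subsection{SPDE with additive L\'evy noise and cubic reaction term}

Write $\|\cdot\|_q$ for the norm of $L^q(0,1)$, and put $\HH=L^2(0,1)$ and $\|\cdot\|=\|\cdot\|_2$. The Dirichlet Laplacian $\Delta$ has eigenfunctions $e_k=\sqrt2\sin(k\pi\,\cdot)$ and eigenvalues $-\lambda_k=-k^2\pi^2$. Set $S(t)=e^{t\Delta}$ and $\HH_\theta=D((-\Delta)^{\theta/2})$. Let $\BB$ be the space of $g\in\HH$ for which
$$
\|g\|_\BB:=\|g\|+\int_0^\infty\|\Delta S(t)g\|\,dt<\infty .
$$
This is the Besov space $B^0_{2,1}$ associated with $\Delta$. It contains $\HH_\theta$ for every $\theta>0$.

Let $\beta$ be a cylindrical Brownian motion on $\HH$ and $\sigma$ a Hilbert--Schmidt operator, possibly zero. Let $N$ be an independent Poisson random measure on $\rr_+\times(\HH\setminus\{0\})$ with intensity $dt\,\vartheta(dg)$, where $\int(\|g\|^2+\|g\|^6)\,\vartheta(dg)<\infty$. Its compensated version is $\widetilde N$, and $(\FF_t)$ is the augmented filtration of $(\beta,N)$. For $a\in\rr$ and $f(y)=ay-y^3$, consider
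\begin{equation}\label{SPDE}
dX_t=\big(\Delta X_t+f(X_t)\big)dt+dL_t,\quad X_0=x\in\HH,
\qquad L_t=\sigma\beta_t+\int_0^t\!\!\int g\,\widetilde N(ds,dg).
\end{equation}
For this equation, the dissipativity condition of \cite{MW} is $a<\lambda_1$. Our conditions on the jumps are:
\begin{itemize}
\item[(H1)] there is $b<\infty$ such that $\|g\|_\BB+\|g\|_4\le b$ for $\vartheta$-almost every $g$;
\item[(H2)] $\int\|g\|_\BB^2\,\vartheta(dg)<\infty$.
\end{itemize}
Both hold if the jumps are bounded and square integrable in $\HH_{1/4}$. Infinite activity and infinite variation are allowed.

\begin{theorem}[\cite{BLZ}]
Equation \eqref{SPDE} has a unique adapted solution with paths in $\mathbb D([0,T];\HH)\cap L^2(0,T;\HH_1)$ for all $T$. With $c_0=\|\sigma\|_{\rm HS}^2+\int\|g\|^2\vartheta(dg)$ and a local martingale $M^0$, It\^o's formula reads
\begin{equation}\label{energy}
d\|X_t\|^2=\big(-2\|X_t\|_{\HH_1}^2+2a\|X_t\|^2-2\|X_t\|_4^4+c_0\big)dt+dM^0_t .
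\end{equation}
\end{theorem}

The solution is a pathwise function of $Z_t=\int_0^tS(t-s)\,dL_s$. Indeed, let $z\in L^\infty(0,T;\HH)\cap L^2(0,T;\HH_1)\subset L^6((0,T)\times(0,1))$. By monotonicity \cite{Lions}, the equation $\partial_tw=\Delta w+f(w+z)$, $w_0=x$, has a unique variational solution. Putting $\Psi(z)=w+z$, we have $X=\Psi(Z)$.

We shall often write
\begin{equation}\label{potential}
f(y)-f(y')=(a-V)(y-y'),\qquad 0\le V=y^2+yy'+y'^2\le\tfrac32(y^2+y'^2).
\end{equation}
Let $S_a(t)=e^{at}S(t)$. Suppose that $\partial_tw=\Delta w+(a-V)w+k$ on $[s,T]$, with $V\ge0$ and with $Vw$ and $k$ integrable in space and time. Then Kato's inequality gives the pointwise comparison
\begin{equation}\label{Kato}
|w_t|\le S_a(t-s)|w_s|+\int_s^tS_a(t-r)|k_r|\,dr .
\end{equation}
We also recall the heat kernel bound
\begin{equation}\label{heat}
\|S_a(t)\|_{L^p\to L^q}\le C\,(t\wedge1)^{-\frac12(\frac1p-\frac1q)}e^{-(\lambda_1-a)t},\qquad1\le p\le q\le\infty .
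\end{equation}

\subsection{The $W_2H$ inequality in the $L^1$-metric}

For $1\le p<\infty$, equip $L^p(0,T;\HH)$ with the metric
$$
d_p(y,y')=\Big(\int_0^T\|y_t-y'_t\|^p\,dt\Big)^{1/p}.
$$
Let $\pp_{x,T}$ be the law of $(X_t)_{t\le T}$. Denote by $\CC_p(x,T)\in[0,\infty]$ the least $C$ such that $\pp_{x,T}$ satisfies $W_2H(C)$ for $d_p$.

\begin{theorem}\label{main}
Assume (H1) and (H2).
\begin{itemize}
\item[(1)] For every $a\in\rr$ and $T>0$, $\ \sup_{x\in\HH}\CC_1(x,T)<\infty$.
\item[(2)] If $a<\lambda_1$, there is $C=C(a,\sigma,\vartheta)$ such that $\CC_1(x,T)\le CT^3$ for all $x\in\HH$ and $T\ge1$.
\end{itemize}
\end{theorem}

Theorem \ref{Gozlan} turns this into dimension-free concentration. For example, the $W_2$-distance from the empirical measure of $n$ points to a fixed measure is an $n^{-1/2}$-Lipschitz function of the points. This gives the next bound.

\begin{corollary}
In the setting of Theorem \ref{main}(2), let $X^1,\dots,X^n$ be independent copies of $X$, and let $D_n=W_{2,d_1}(n^{-1}\sum_i\delta_{X^i},\pp_{x,T})$. Then
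$$
\pp(D_n>\ee D_n+r)\le\exp\big(-nr^2/(2CT^3)\big),\qquad r>0 .
$$
\end{corollary}

For a function $F$ on $L^1(0,T;\HH)$, a path $y$ and $s\in[0,T]$, put
$$
|\nabla F|(y)=\limsup_{y'\to y}\frac{|F(y')-F(y)|}{d_1(y',y)},
\qquad
\Theta_s(y)=\int_s^T\|y_t\|\,dt .
$$

\begin{proof}[Proof of Theorem \ref{main}]
Restriction to a shorter time interval is $1$-Lipschitz, so we may assume $T\ge1$. In the rest of this section, $C$ depends only on $a,\sigma,\vartheta$ when $a<\lambda_1$. When $a\ge\lambda_1$ it may also depend on $T$. It never depends on $x$. Consider the two properties
\begin{itemize}
\item[(C1)] $\Var F(X)\le C_P\,\ee\,|\nabla F|^2(X)$ for all bounded $d_1$-Lipschitz $F$;
\item[(C2)] $\ee\big[\exp(\Theta_s(X)^2/R)\,\big|\,\FF_s\big]\le2$ almost surely, for each $s\in[0,T]$.
\end{itemize}
Proposition \ref{Poincare} gives (C1) with $C_P=CT^3$, and Lemma \ref{apriori}(a) gives (C2) with $R=CT^2$. Both assertions then follow from Proposition \ref{tight}.
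\end{proof}

\begin{proposition}\label{tight}
Let $X$ be any c\`adl\`ag $\HH$-valued process on $[0,T]$, adapted to a filtration with trivial $\FF_0$. If (C1) and (C2) hold, then the law $\mu$ of $X$ satisfies $W_2H(250(C_P+R))$ for $d_1$.
\end{proposition}

\begin{proof}
We write $W_2$ for $W_{2,d_1}$.

\emph{Step 1: a transport-variance inequality.} If $\nu'\ll\mu$ and $\chi^2=\Var_\mu(d\nu'/d\mu)$, then
\begin{equation}\label{chi}
W_2(\nu',\mu)^2\le4C_P\,\chi^2 .
\end{equation}
Bounds of this kind are known \cite{Ding,Liu}; we include a proof that is valid on our space. For bounded Lipschitz $F$, let $Q_tF(y)=\inf_{y'}\{F(y')+d_1(y,y')^2/(2t)\}$ and $Q_0F=F$. This function is bounded, Lipschitz in $(t,y)$ and non-increasing in $t$. Its right derivative satisfies $\partial_tQ_tF+\frac12|\nabla Q_tF|^2\le0$ for $t>0$ \cite[Section 3]{AGS}.

Put $m(t)=\nu'(Q_1F)-\mu(Q_tF)$ and suppose $m(0)>0$. For almost every $t\in(0,1)$, (C1) gives
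$$
0<m(t)\le\nu'(Q_tF)-\mu(Q_tF)\le\chi\,\Var_\mu(Q_tF)^{1/2}\le\chi\,(2C_P\,m'(t))^{1/2}.
$$
Integrating $1\le2C_P\chi^2m'/m^2$ over $(0,1)$ yields $m(0)\le2C_P\chi^2$. By Kantorovich duality, the supremum of $m(0)$ over $F$ is $\frac12W_2(\nu',\mu)^2$. This proves \eqref{chi}.

\emph{Step 2: stopping the density.} Let $h=\mathbf H(\nu|\mu)<\infty$, $\phi=\frac{d\nu}{d\mu}(X)$ and $\mathbb Q=\phi\,\pp$. Fix $n$. For $0\le j\le n$ put
$$
s_j=jT/n,\qquad\ee_j=\ee[\,\cdot\,|\FF_{s_j}],\qquad\phi_j=\ee_j\phi .
$$
Thus $\phi_0=1$ and $\phi_n=\phi$. Let $\tau=\min\{j:\phi_j>2\}$, with $\min\emptyset=\infty$, and let $q=\mathbb Q(\tau\le n)$.

The convex function $\ell(u)=u\log u-u+1\ge0$ satisfies $(u-1)^2\le4\ell(u)$ on $[0,2]$ and $u\le6\ell(u)$ on $[2,\infty)$. Since $\ee\,\ell(\phi_{\tau\wedge n})\le\ee\,\ell(\phi)=h$, we obtain
\begin{equation}\label{stop}
q=\ee[\phi_\tau;\tau\le n]\le6h,\qquad\pp(\tau\le n)\le q/2,\qquad\ee[(\phi-1)^2;\tau=\infty]\le4h .
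\end{equation}

Under $\mathbb Q$, define a second path $X'$ on an enlarged space. On $\{\tau=\infty\}$ set $X'=X$. On $\{\tau=j\}$ draw $X'$ from the conditional law $\pp(X\in\cdot\,|\FF_{s_{j-1}})$. In the latter case $X'=X$ on $[0,s_{j-1}]$. Let $\nu'$ be the law of $X'$.

\emph{Step 3: the distance from $\nu'$ to $\mu$.} By construction, $\nu'$ is the law of $X$ under $\phi'\pp$, where
$$
\phi'=\phi\,1_{\{\tau=\infty\}}+\sum_{j=1}^nb_j,\qquad b_j=\ee_{j-1}[\phi\,1_{\{\tau=j\}}].
$$
We have $\ee\sum_jb_j=q$ and $\ee_{j-1}\sum_{i\ge j}b_i\le\phi_{j-1}1_{\{\tau\ge j\}}\le2$. Hence
$$
\ee\Big(\sum_jb_j\Big)^2\le2\sum_j\ee\Big[b_j\sum_{i\ge j}b_i\Big]\le4q .
$$
Jensen's inequality and \eqref{stop} give $\chi^2\le\ee(\phi'-1)^2\le2(4h+q/2)+8q\le62h$. By \eqref{chi},
\begin{equation}\label{near}
W_2(\nu',\mu)^2\le248\,C_Ph .
\end{equation}

\emph{Step 4: the distance from $\nu$ to $\nu'$.} On $\{\tau=j\}$,
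$$
d_1(X,X')\le\omega_n+\Theta_{s_j}(X)+\Theta_{s_{j-1}}(X'),
\qquad\omega_n=\max_i\int_{s_{i-1}}^{s_i}\|X_t\|\,dt .
$$
By (C2) and Jensen's inequality, $\ee_{\mathbb Q}[\Theta_{s_{\tau-1}}(X')^2;\tau\le n]\le Rq\le6Rh$. On $\{\tau=j\}$, the conditional entropy inequality and (C2) give
$$
R^{-1}\ee_j[\phi\,\Theta_{s_j}(X)^2]\le\ee_j[\phi\log(\phi/\phi_j)]+\phi_j\log2 .
$$
Moreover,
$$
\sum_j\ee[\phi\log(\phi/\phi_j);\tau=j]=h-\ee\,\ell(\phi_{\tau\wedge n})\le h .
$$
Thus $\ee_{\mathbb Q}[\Theta_{s_\tau}(X)^2;\tau\le n]\le R(h+q)\le7Rh$. The entropy inequality at time $0$ shows that $\ee_{\mathbb Q}\Theta_0(X)^2<\infty$, so $\ee_{\mathbb Q}\omega_n^2\to0$ by dominated convergence. Since $(\sqrt6+\sqrt7)^2<26$,
$$
W_2(\nu,\nu')\le(26Rh)^{1/2}+o(1)\qquad(n\to\infty).
$$
Together with \eqref{near}, this gives $W_2(\nu,\mu)^2\le2(26R+248C_P)h$.
\end{proof}

We return to \eqref{SPDE}. Put $Y_t=1+\|X_t\|_4^2$, which is finite for almost every $t$.

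\begin{lemma}\label{apriori}
Assume (H1), (H2) and $T\ge1$.
\begin{itemize}
\item[(a)] Property (C2) holds with $R=CT^2$.
\item[(b)] $\ee[Y_t^4|\FF_s]\le CY_s^4$ for $0\le s\le t\le T$.
\item[(c)] If $\rho_t=\int_0^t\dot\rho_s\,ds$, with $\dot\rho$ bounded and progressively measurable, then
$$
\ee\int_0^TY_t^2\rho_t^2\,dt\le CT^2\,\ee\int_0^T\dot\rho_t^2\,dt .
$$
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\psi_t=(1+\|X_t\|^2)^{1/2}$. The gradient and Hessian of $y\mapsto(1+\|y\|^2)^{1/2}$ have norm at most one, and $\|y\|\le\|y\|_4$. It\^o's formula therefore gives
$$
d\psi_t\le(C-\tfrac12\psi_t^3)\,dt+dM_t ,
$$
where $M$ is a martingale with jumps bounded by $b$ and $d\langle M\rangle_t\le c_0\,dt$.

Fix $s$ and put $\eta_t=(t-s)\wedge1$. Then $\int_s^T\eta_t^{-1/2}dt\le3T$ and $\dot\eta_t\psi_t\le\frac14\eta_t\psi_t^3+2\eta_t^{-1/2}$. The process $\eta_t\psi_t$ is non-negative and vanishes at $t=s$, so the product rule yields
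$$
\int_s^T\eta_t\psi_t^3\,dt\le CT+4\int_s^T\eta_t\,dM_t .
$$
By H\"older's inequality, $\Theta_s(X)^3\le(3T)^2\int_s^T\eta_t\psi_t^3\,dt$. Hence
$$
\Big(\frac{\Theta_s(X)}T\Big)^2\le1+\Big(\frac{\Theta_s(X)}T\Big)^3\le C+\frac{36}T\int_s^T\eta_t\,dM_t .
$$
The exponential supermartingale gives $\ee[\exp(\lambda\int_s^T\eta\,dM)|\FF_s]\le e^{C\lambda^2T}$ for $0\le\lambda\le1$. Thus $\ee[\exp(\varepsilon\Theta_s(X)^2/T^2)|\FF_s]\le e^{C\varepsilon}$ for $\varepsilon\le1/36$. A small $\varepsilon$ proves (a).

(b) The space $L^4(0,1)$ is $2$-smooth. For $q\ge2$, the Burkholder--Rosenthal inequality in such spaces (see \cite{ZBL}) gives
\begin{align*}
\ee\|Z_t\|_4^q\le{}&C_q\Big(\int_0^t\Big[\sum_k\|S(r)\sigma e_k\|_4^2+\int\|S(r)g\|_4^2\,\vartheta(dg)\Big]dr\Big)^{q/2}\\
&+C_q\int_0^t\!\!\int\|S(r)g\|_4^q\,\vartheta(dg)\,dr .
\end{align*}
This is bounded uniformly in $t$. Indeed, $\int_0^\infty\|S(r)y\|_4^2\,dr\le C\|y\|^2$ by \eqref{heat}, and $\|S(r)g\|_4\le b$ by (H1).

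Let $\widehat Z_t=\int_s^tS(t-r)\,dL_r$. It is independent of $\FF_s$ and has the law of $Z_{t-s}$. By \eqref{potential}, $w=X-\widehat Z$ solves $\partial_tw=\Delta w+(a-V)w+f(\widehat Z)$, with $V\ge0$ and $w_s=X_s$. So \eqref{Kato} gives
$$
\|X_t\|_4\le C\|X_s\|_4+\|\widehat Z_t\|_4+C\int_s^t\|S_a(t-r)\|_{L^1\to L^4}\big(1+\|\widehat Z_r\|_4^3\big)dr .
$$
By \eqref{heat} and Minkowski's inequality, the last two terms have eighth moments bounded by $C$. They are independent of $\FF_s$, and (b) follows.

(c) By \eqref{energy}, $d\|X_t\|^2+\|X_t\|_4^4\,dt\le C\,dt+dM^0_t$. Multiply by $\rho_t^2$, use $\rho_0=0$, and note that
$$
2\rho_t\dot\rho_t\|X_t\|^2\le\tfrac12\rho_t^2\|X_t\|_4^4+2\dot\rho_t^2 .
$$
After localization we obtain
$$
\tfrac12\,\ee\int_0^T\rho_t^2\|X_t\|_4^4\,dt\le C\,\ee\int_0^T\rho_t^2\,dt+2\,\ee\int_0^T\dot\rho_t^2\,dt .
$$
Since $\int_0^T\rho^2\le T^2\int_0^T\dot\rho^2$, this proves (c).
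\end{proof}

\begin{proposition}\label{Poincare}
Assume (H1), (H2) and $T\ge1$. Then (C1) holds with $C_P=CT^3$.
\end{proposition}

\begin{proof}
Fix a bounded Lipschitz $F$ and put $\mathcal E=\ee\,|\nabla F|^2(X)$. Double integrals below are over $[0,T]\times\HH$. By the martingale representation theorem for $(\beta,N)$ and density, it suffices to prove
\begin{align}
\Big|\ee\Big[F(X)\int_0^T\langle k_s,d\beta_s\rangle\Big]\Big|^2&\le CT\,\mathcal E\;\ee\int_0^T\|k_s\|^2ds,\label{dualB}\\
\Big|\ee\Big[F(X)\iint u\,d\widetilde N\Big]\Big|^2&\le CT^3\,\mathcal E\;\ee\iint u^2\,ds\,d\vartheta .\label{dualN}
\end{align}
Here $k$ and $u$ are bounded and predictable, and $u(s,\cdot)$ vanishes outside a fixed set of finite $\vartheta$-measure.

\emph{Step 1: the Brownian part.} Let $X^\varepsilon$ solve \eqref{SPDE} with the extra drift $\varepsilon\sigma k_t$. By \eqref{potential}--\eqref{heat}, $d_1(X^\varepsilon,X)\le C\varepsilon\int_0^T\|k_s\|\,ds$. By Girsanov's theorem,
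$$
\ee\Big[F(X)\int_0^T\langle k_s,d\beta_s\rangle\Big]=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\ee[F(X^\varepsilon)-F(X)].
$$
The difference quotients are bounded. The reverse Fatou lemma and the Cauchy--Schwarz inequality give \eqref{dualB}.

\emph{Step 2: sliding one jump.} If $y=\Psi(z)$ and $y'=\Psi(z')$, then $w=y-y'-(z-z')$ solves
$$
\partial_tw=\Delta w+(a-V)w+(a-V)(z-z'),\qquad w_0=0,
$$
with $V$ as in \eqref{potential}. Use \eqref{Kato}, and \eqref{heat} with $(p,q)=(1,2)$. This gives
\begin{equation}\label{stab}
d_1(y,y')\le C\int_0^T\big(1+\|y_t\|_4^2+\|y'_t\|_4^2\big)\|z_t-z'_t\|\,dt .
\end{equation}

For $s\in[0,T]$ and $g$ as in (H1), put $z^{s,g}_t=1_{\{t\ge s\}}S(t-s)g$ and $X^{s,g}=\Psi(Z+z^{s,g})$. This is the solution after the point $(s,g)$ is added to $N$. By \eqref{Kato}, $|X^{s,g}_t-X_t|\le1_{\{t\ge s\}}S_a(t-s)|g|$. Hence (H1) implies
\begin{equation}\label{equiv}
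C^{-1}Y_t\le1+\|X_t^{s,g}\|_4^2\le CY_t .
\end{equation}

Let $s<s'$. The norm $\|z^{s,g}_t-z^{s',g}_t\|$ vanishes for $t<s$ and is at most $\|g\|$ for $s\le t<s'$. For $t\ge s'$ it is at most $\int_s^{s'}\|\Delta S(t-r)g\|\,dr$. Thus \eqref{stab} and \eqref{equiv} give
$$
d_1(X^{s,g},X^{s',g})\le C\int_s^{s'}K(r,g)\,dr,
\qquad
K(r,g):=\|g\|\,Y_r+\int_r^T\|\Delta S(t-r)g\|\,Y_t\,dt .
$$
Here $\int_0^TK(r,g)\,dr\le\|g\|_\BB\int_0^TY_t\,dt<\infty$. It follows that $s\mapsto F(X^{s,g})$ is absolutely continuous, equals $F(X)$ at $s=T$, and satisfies
\begin{equation}\label{speed}
|\partial_sF(X^{s,g})|\le C\,|\nabla F|(X^{s,g})\,K(s,g)\qquad\text{for almost every }s .
\end{equation}

\emph{Step 3: integration by parts in the jump time.} We use the Mecke formula \cite[Theorem 4.1]{LP}: for measurable $\Xi\ge0$, which may also depend on $\beta$,
$$
\ee\iint\Xi(s,g,N)\,N(ds,dg)=\ee\iint\Xi(s,g,N+\delta_{(s,g)})\,ds\,\vartheta(dg).
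$$
Adding the point $(s,g)$ does not change the value of a predictable process at time $s$. By \eqref{equiv}, it changes $K(s,g)$ by a factor between $C^{-1}$ and $C$.

Put $U(s,g)=\int_0^su(r,g)\,dr$. Then
\begin{align*}
\ee\Big[F(X)\iint u\,d\widetilde N\Big]
&=\ee\iint u(s,g)\big(F(X^{s,g})-F(X)\big)\,ds\,\vartheta(dg)\\
&=-\ee\iint U(s,g)\,\partial_sF(X^{s,g})\,ds\,\vartheta(dg).
\end{align*}
The boundary terms vanish because $U(0,g)=0$ and $F(X^{T,g})=F(X)$. Insert \eqref{speed} and apply the Mecke formula in the opposite direction. We get
\begin{equation}\label{Sigma}
\Big|\ee\Big[F(X)\iint u\,d\widetilde N\Big]\Big|\le C\,\ee\big[|\nabla F|(X)\,\Sigma\big],
\qquad\Sigma:=\iint|U|\,K\,dN .
\end{equation}

\emph{Step 4: the second moment of $\Sigma$.} Since $K$ depends on the future, we first treat a predictable substitute. With $Y_{s-}:=1+\|X_{s-}\|_4^2$, put
$$
\alpha(s,g)=|U(s,g)|\,\|g\|_\BB\,Y_{s-},\qquad
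A_t=\int_0^t\!\!\int\alpha\,dN,\qquad
\rho_t=\int_0^t\|u(r,\cdot)\|_{L^2(\vartheta)}\,dr .
$$
Then $\|U(t,\cdot)\|_{L^2(\vartheta)}\le\rho_t$. The isometry for $\widetilde N$, (H1), (H2) and Lemma \ref{apriori}(c) give
\begin{align}
\ee A_T^2&\le2\,\ee\Big(\iint\alpha\,ds\,d\vartheta\Big)^2+2\,\ee\iint\alpha^2\,ds\,d\vartheta\notag\\
&\le2\Big(T\int\|g\|_\BB^2\,\vartheta(dg)+b^2\Big)\,\ee\int_0^TY_s^2\rho_s^2\,ds
\le CT^3\,\ee\iint u^2\,ds\,d\vartheta .\label{AT}
\end{align}

Now write $\Sigma=\iint\alpha\,\zeta\,dN$, where $\zeta(s,g)=K(s,g)/(\|g\|_\BB Y_{s-})$. The quantity $K(s,g)$ is an integral of $(Y_t)_{t\ge s}$ against a deterministic measure of mass at most $\|g\|_\BB$. So Lemma \ref{apriori}(b) and Minkowski's inequality give $\ee[\zeta(s,g)^4|\FF_s]\le C$ for almost every $(s,g)$. By the Mecke formula,
$$
\ee\iint\alpha A_s\,\zeta^4\,dN\le C\,\ee\iint\alpha\,(A_{s-}+\alpha)\,ds\,d\vartheta=C\,\ee\int_0^TA_s\,dA_s\le C\,\ee A_T^2 .
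$$
Since $A$ is right-continuous and increasing from zero, $\int_0^TA_s^{-1/3}dA_s\le\frac32A_T^{2/3}$. H\"older's inequality then gives
$$
\Sigma\le\Big(\iint\alpha A_s\,\zeta^4\,dN\Big)^{1/4}\Big(\int_0^TA_s^{-1/3}dA_s\Big)^{3/4}
\le\frac32\Big(\iint\alpha A_s\,\zeta^4\,dN\Big)^{1/4}A_T^{1/2}.
$$
Squaring and applying the Cauchy--Schwarz inequality, we find $\ee\Sigma^2\le C\,\ee A_T^2$. With \eqref{Sigma} and \eqref{AT}, this proves \eqref{dualN}.
\end{proof}

\section{Lower bounds for the $W_2H$ constant}

In this section, constants denoted by $C$ or $C_n$ may depend on all the fixed data, including $x$ and $T$.

\subsection{SPDE with discrete jumps and cubic reaction term}

It is classical that $W_2H$ linearizes to a Poincar\'e inequality \cite{OV}. We need a version in which slopes are tested only on sets of almost full measure.

\begin{lemma}\label{linear}
Let $\mu$ satisfy $W_2H(\CC)$ on a Polish space $(E,d)$. Let $F,G\in L^2(\mu)$, and let $\kappa\ge0$ be bounded and measurable. Assume that:
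\begin{itemize}
\item[(i)] $|F(y)-F(y')|\le(G(y)+G(y'))\,d(y,y')$ for all $y,y'$ in a set of full measure;
\item[(ii)] there are sets $E_n$ with $\mu(E_n)\to1$ and numbers $\delta_n>0$ such that
$$
|F(y)-F(y')|\le(\kappa(y)+1/n)\,d(y,y')\qquad\text{if }y,y'\in E_n\text{ and }d(y,y')\le\delta_n .
$$
\end{itemize}
Then $\Var_\mu F\le\CC\int\kappa^2d\mu$.
\end{lemma}

\begin{proof}
Truncation and centering preserve (i) and (ii), so let $F$ be bounded with mean zero. For small $\varepsilon>0$, the probability measure $\nu_\varepsilon=(1+\varepsilon F)\mu$ is at most $2\mu$, and
$$
w_\varepsilon^2:=W_{2,d}(\nu_\varepsilon,\mu)^2\le(1+o(1))\,\CC\,\varepsilon^2\Var_\mu F .
$$
Take an optimal coupling $\xi\sim\mu$, $\xi'\sim\nu_\varepsilon$. The event $\{(\xi,\xi')\notin E_n\times E_n\}$ has probability at most $3\mu(E_n^c)$. By uniform integrability, the $L^2$-norm of $G(\xi)+G(\xi')$ on this event is at most some $r_n\to0$, uniformly in $\varepsilon$. Use (i) on this event, Chebyshev's inequality on $\{d(\xi,\xi')>\delta_n\}$, and (ii) elsewhere. We obtain
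$$
\varepsilon\Var_\mu F=\ee[F(\xi')-F(\xi)]\le\big(\|\kappa\|_{L^2(\mu)}+1/n+r_n\big)w_\varepsilon+2\|F\|_\infty\,w_\varepsilon^2/\delta_n^2 .
$$
Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $n\to\infty$.
\end{proof}

\begin{theorem}\label{lower}
In \eqref{SPDE}, let $\sigma=0$. Let $\vartheta$ be non-zero, finite and purely atomic, with $\int\|g\|_4^6\,\vartheta(dg)<\infty$. Fix any $a\in\rr$, $x\in\HH$ and $T>0$.
\begin{itemize}
\item[(1)] We have
$$
\CC_1(x,T)\ge\frac{T^3}3\sup_{\|\varphi\|=1}\int\langle g,\varphi\rangle^2\,\vartheta(dg),
\qquad\text{and}\qquad\CC_p(x,T)=\infty\quad\text{for }1<p<\infty .
$$
\item[(2)] If $\vartheta$ has a single atom $g$, then $\CC_1(x,T)<\infty$ if and only if $g\in\BB$.
\item[(3)] If $\vartheta=\sum_{k\ge1}e^{-k^2}\delta_{ke_k}$, then $\CC_1(x,T)=\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
If also (H1) holds and $a<\lambda_1$, then Theorems \ref{main} and \ref{lower} give
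$$
cT^3\le\CC_1(x,T)\le c'T^3\qquad(T\ge1,\ x\in\HH),
$$
with $c,c'>0$ independent of $x$ and $T$.

Part (2) is not vacuous. The lacunary series $g=\sum_{k\ge1}k^{-1}e_{2^k}$ belongs to $L^4$. It does not belong to $\BB$, because each interval $[4^{-k-1},4^{-k}]$ contributes at least $c/k$ to $\int\|\Delta S(t)g\|\,dt$. For $a<\lambda_1$, this example and the one in part (3) satisfy all the hypotheses of \cite[Section 3]{MW}, with exponential moments of every order.
\end{remark}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $t_1<t_2<\cdots$ be the jump times in $(0,T)$, and $g_1,g_2,\dots$ the jumps. Set $t_i=T$ if there are fewer than $i$ jumps. The jumps of $X$ are those of $L$, so these quantities, and $L$ itself, are functions of the trajectory $X$. Primes will refer to a second trajectory.

Put $J=\sum_i\|g_i\|_4$ and $\Gamma=1+t_1^{-1/4}+J^2$. Then $\ee\,\Gamma^2<\infty$. By \eqref{Kato} and \eqref{heat}, $\|X_t\|_4\le C(1+t^{-1/8}+J)$. Two trajectories agree before $t_1\wedge t_1'$, so \eqref{potential} gives
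\begin{equation}\label{fLip}
\int_0^T\|f(X_t)-f(X'_t)\|_1\,dt\le C(\Gamma+\Gamma')\,d_1(X,X').
\end{equation}

Fix $\varphi\in\HH_2$ with $\|\varphi\|=1$. Our test function is
$$
F(X)=\int_0^T\langle L_t,\varphi\rangle\,dt,\qquad\text{for which}\quad
\Var F(X)=\frac{T^3}3\int\langle g,\varphi\rangle^2\,\vartheta(dg).
$$
Let $D_t=\langle L_t-L'_t,\varphi\rangle$. Testing \eqref{SPDE} against $\varphi$ and using \eqref{fLip}, we find
\begin{equation}\label{Dt}
|D_t|\le\|X_t-X'_t\|+C(\Gamma+\Gamma')\,d_1(X,X').
\end{equation}
Since $d_1\le T^{1-1/p}d_p$, integration in $t$ verifies condition (i) of Lemma \ref{linear} for every $d_p$, with $G=C\Gamma$.

Enumerate the atoms of $\vartheta$. Let $E_n$ be the set of trajectories whose jumps are all among the first $n$ atoms, and whose jump times are at distance at least $1/n$ from each other and from $0$ and $T$. Then $\pp_{x,T}(E_n)\to1$. On $E_n$ there are at most $nT$ jumps, and $\Gamma$ is bounded.

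(1) The compensators cancel in $L-L'$. So, for $X,X'\in E_n$, the values of $D_t$ lie in a fixed finite set. Let $c_n>0$ be a lower bound for the moduli of its non-zero elements. If $d_1(X,X')$ is small enough, the last term in \eqref{Dt} is at most $c_n/(n+1)$. Then $|D_t|\le(1+1/n)\|X_t-X'_t\|$ for all $t$, and
\begin{equation}\label{rigid}
|F(X)-F(X')|\le\int_0^T|D_t|\,dt\le c_n^{1-p}\int_0^T|D_t|^p\,dt\le c_n^{1-p}(1+1/n)^p\,d_p(X,X')^p .
\end{equation}
Thus condition (ii) holds with $\kappa=1$ if $p=1$, and with $\kappa=0$ if $p>1$. Lemma \ref{linear} and the density of $\HH_2$ in $\HH$ prove (1).

(2) Sufficiency follows from Theorem \ref{main}(1). Suppose that $g\notin\BB$, and choose $\varphi$ with $\langle g,\varphi\rangle\ne0$. For distinct $X,X'\in E_n$,
$$
\int_0^T|D_t|\,dt=|\langle g,\varphi\rangle|\sum_i|t_i-t'_i| .
$$
Put $\delta=\max_i|t_i-t_i'|$. Then $|F(X)-F(X')|\le C_n\delta$, and \eqref{Dt} gives $\delta\le C_nd_1(X,X')$. Take $d_1(X,X')$ so small that $\delta<1/(4n)$. The two trajectories then have the same number of jumps. By symmetry, assume that $t_i'=t_i+\delta$ for some $i$.

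The mild form of \eqref{SPDE}, together with \eqref{heat} and \eqref{fLip}, gives $d_1(Z,Z')\le C_nd_1(X,X')$. On the interval $[t_i',t_i'+1/(2n)]$, each trajectory has made exactly $i$ jumps. The first $i-1$ jumps of each occurred at least $1/n$ earlier, so they contribute at most $C_n\delta$ to $\|Z_t-Z'_t\|$. Therefore
$$
\int_0^{1/(2n)}\|S(t+\delta)g-S(t)g\|\,dt\le d_1(Z,Z')+C_n\delta\le C_nd_1(X,X').
$$
Since $g\notin\BB$, we have $\int_0^{1/(2n)}\|\Delta S(t)g\|\,dt=\infty$. By Fatou's lemma, the left side above, divided by $\delta$, tends to infinity as $\delta\to0$. Hence $\delta=o(d_1(X,X'))$ as $d_1(X,X')\to0$, uniformly on $E_n\times E_n$. So (ii) holds with $\kappa=0$. As $\Var F(X)>0$, Lemma \ref{linear} forces $\CC_1(x,T)=\infty$.

(3) Take $\varphi=e_k$, and let $\kappa$ be the indicator that the trajectory has a jump equal to $ke_k$. Let $X,X'\in E_n$ with $\kappa(X)=0$. If $\kappa(X')=1$, then $\int_0^T|D_t|\,dt\ge k/n$, which \eqref{rigid} excludes when $d_1(X,X')$ is small. If $\kappa(X')=0$, then $F(X)=F(X')$. The case $\kappa(X)=1$ is covered by \eqref{rigid}. Thus (ii) holds, and Lemma \ref{linear} gives
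$$
\tfrac13T^3k^2e^{-k^2}\le\CC_1(x,T)\,Te^{-k^2}.
$$
Letting $k\to\infty$ proves (3).
\end{proof}

\subsection{SPDE with Lipschitz reaction term or multiplicative jumps}

The results of \cite{MW} also cover Lipschitz reaction terms and state-dependent jumps. Theorem \ref{main}(2) extends to neither class. We keep the notation $\CC_1(x,T)$ for the optimal constant of the equation under discussion.

Choose a smooth function $\theta:\rr\to[0,1]$ that vanishes outside $(-\frac12,\frac12)$, with $\theta(0)=1$ and $|\theta'|\le3$. Let $N_0$ be a Poisson random measure on $\rr_+\times\{-1,1\}$, each mark having rate $\frac12$. Consider
\begin{equation}\label{mult}
dX_t=(\Delta X_t-X_t^3)\,dt+\int v\,\theta(\langle X_{t-},e_1\rangle)\,e_1\,\widetilde N_0(dt,dv),\qquad X_0=0 .
\end{equation}
The jump coefficient is smooth and bounded, and its squared Lipschitz constant is at most $9<2\lambda_1$. So \eqref{mult} satisfies all the hypotheses of \cite[Section 3]{MW}, including global dissipativity.

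\begin{theorem}\label{other}
\begin{itemize}
\item[(1)] Replace $f$ in \eqref{SPDE} by any Lipschitz map $\HH\to\HH$. If $\vartheta\ne0$, then $\CC_1(x,T)=\infty$ for all $x\in\HH$ and $T>0$.
\item[(2)] For equation \eqref{mult}, there is $c>0$ such that $\CC_1(0,T)\ge ce^T$ for all $T\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Choose $\varphi\in\HH_2$ with $\vartheta(\langle g,\varphi\rangle>0)>0$. The identity
$$
\langle L_t,\varphi\rangle=\langle X_t-x,\varphi\rangle-\int_0^t\big(\langle X_s,\Delta\varphi\rangle+\langle f(X_s),\varphi\rangle\big)ds
$$
shows that $F=\int_0^T\langle L_t,\varphi\rangle\,dt$ is a centered $d_1$-Lipschitz function of $X$. If $W_2H$ held, Theorem \ref{Gozlan} would give $\log\ee e^{\lambda F}=O(\lambda^2)$ as $\lambda\to\infty$. But
$$
\log\ee e^{\lambda F}\ge\int_0^T\!\!\int\big(e^{\lambda t\langle g,\varphi\rangle}-1-\lambda t\langle g,\varphi\rangle\big)\,\vartheta(dg)\,dt ,
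$$
and the right side grows at least exponentially in $\lambda$.

(2) The compensator in \eqref{mult} vanishes by symmetry. Let $t_1$ be the first point of $N_0$, capped at $T$, and let $v_1$ be its mark. Let $y$ solve $\partial_ty=\Delta y-y^3$ with $y_0=e_1$. Fix $r\in(0,\frac12]$ such that $\langle y_t,e_1\rangle\ge\frac12$ on $[0,r]$. Then $X=0$ before $t_1$. For $t_1\le t<(t_1+r)\wedge T$ we have $X_t=v_1y_{t-t_1}$, since $\theta$ vanishes along this piece of the trajectory.

Put $F(X)=v_1\min(T-t_1,r)$. Take two trajectories with $t_1\le t_1'$ and $t_1<T$. Comparing their $e_1$-components on $[t_1,(t_1+r)\wedge T)$ gives
$$
d_1(X,X')\ge
\begin{cases}
\frac12\min(r,t_1'-t_1),&\text{if }t_1'<T\text{ and }v_1'=v_1,\\[2pt]
\frac12\min(r,T-t_1),&\text{otherwise.}
\end{cases}
$$
In both cases $|F(X)-F(X')|\le4\,d_1(X,X')$.

Suppose in addition that $d_1(X,X')<r/2$ and $t_1\le T-2r$. Then we are in the first case and $t_1'<T-r$, so $F(X)=F(X')$. Lemma \ref{linear} therefore applies with $\kappa=4\cdot1_{\{t_1>T-2r\}}$. Since $\ee F(X)=0$, we get
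$$
r^2(1-e^{-1/2})\le r^2\,\pp(t_1\le T-r)\le\Var F(X)\le16\,e^{-(T-2r)}\,\CC_1(0,T).
$$
The number $r$ does not depend on $T$, so (2) follows.
\end{proof}

\begin{remark}
The lower bound of order $T^3$ is proved for discrete compound Poisson noise, and we do not claim it for every noise covered by Theorem \ref{main}. We do not know whether the $L^4$ bound in (H1) can be removed. For multiplicative jumps we prove no upper bound.
\end{remark}

\end{document}
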